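# The Optimal Trade-off between Replay and Local Regret in Online Non-Convex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Window-averaged local regret gives guarantees for online bilevel optimization (OBO) without any bound on environmental variation. The algorithms known to achieve these guarantees store and re-evaluate the last $w$ objectives. We determine how much of this replay is necessary. For every number $m$ of stored objectives, every window size and every discount factor, we find the minimax regret against an adaptive adversary up to constant factors. For the uniform window it is

$$
\Theta\left(\frac{T}{w^2}+\frac{T}{m^{2/3}}\Big(1-\frac mw\Big)^{4/3}\right).
$$

For deterministic algorithms it is $\Theta\big(T/w^2+T(1-m/w)^2\big)$. In particular, every replay-free algorithm has linear regret, and the optimal rate $T/w^2$ requires storing all but $O(1)$ objectives of the window. These two conclusions also hold against an oblivious adversary. The lower bounds allow unlimited computation and unlimited storage of past oracle answers, and they already hold for single-level problems.

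## 1 Introduction

In non-convex–strongly-convex OBO, a learner chooses $x_t$ in a closed convex set $\mathcal X\subseteq\mathbb R^{d_1}$ and then meets the problem

$$
\min_{x\in\mathcal X} f_t(x,y_t^*(x))\quad\text{s.t.}\quad y_t^*(x)=\operatorname*{argmin}_{y\in\mathbb R^{d_2}}g_t(x,y). \tag{1}
$$

If the pairs $(f_t,g_t)$ change arbitrarily, the learner cannot be nearly stationary for each of them. Hazan, Singh and Zhang [2] therefore measured stationarity for the average of the last $w$ losses, and obtained the optimal single-level rate $T/w^2$. Jia, Wang and Chen [1] averaged both levels of (1), with weights $\eta^i$. Their algorithm WOBO attains the optimal rate $T/W^2$, where $W=\sum_{i<w}\eta^i$.

Both algorithms evaluate every objective of the window at each new iterate, so they retain the data of $w$ rounds. This cost is a standing objection to window averaging. It led Lin et al. [4] and Bohne et al. [5] to store only old hypergradients, and to adopt a different regret in which each loss is evaluated at its own iterate. To our knowledge, it was not known whether the original guarantee needs any replay, even in the single-level case.

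We answer this question for every buffer size $m\in\{1,\dots,w\}$. Define

$$
R_m=\sum_{i=m}^{w-1}\eta^i,\qquad \Lambda_m=R_m^{2/3}\Big(1+\frac Wm\Big)^{1/3}. \tag{2}
$$

Thus $R_m$ is the weight outside the $m$ newest rounds. For deterministic algorithms, the minimax regret is $\Theta(T(1+R_m^2)/W^2)$, and truncating the window is optimal. For randomized algorithms against an adaptive adversary, it is $\Theta(T(1+\Lambda_m^2)/W^2)$. When $m\le W/2$, these rates are $\Theta(T)$ and $\Theta(T/m^{2/3})$. The rate of [1, 2] is the endpoint $m=w$.

**Table 1.** Window-averaged local regret for $\eta=1$.

| Result | Stored objectives | Regret | Source |
|---|---|---|---|
| Time-smoothed gradient descent (single-level) | $w$ | $O(T/w^2)$ | [2] |
| WOBO | $w$ | $O(T/w^2)$ | [1] |
| Deterministic algorithms | $m$ | $\Theta\big(\frac T{w^2}+T(1-\frac mw)^2\big)$ | Theorems 3.1, 3.2 |
| Randomized algorithms, adaptive adversary | $m$ | $\Theta\big(\frac T{w^2}+\frac T{m^{2/3}}(1-\frac mw)^{4/3}\big)$ | Theorems 4.1, 4.2 |
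| Randomized algorithms, oblivious adversary | $m$ | $\Omega\big(\frac T{w^2}+\frac Tm(1-\frac mw)\big)$ | Theorem 4.3 |

### 1.1 Related Work

**Online Bilevel Optimization.** Tarzanagh et al. [3] introduced bilevel local regret, with an algorithm that replays past outer objectives. The replay-free methods [4, 5] follow the dynamic local regret of Aydore et al. [6], and their bounds contain variation terms. Regret without a window is studied in [1, 7, 8]. Guan et al. [9] prove single-level lower bounds for a limited number of oracle calls per round. Our restriction is on which past functions can be called, and our lower bounds hold for any number of calls.

**Memory and Adaptivity.** Peng and Rubinstein [10] prove memory–regret trade-offs for prediction with experts. Identifying the samples behind an answer and then excluding them is the strategy of Hardt and Ullman [11] and Steinke and Ullman [12], which Kaplan et al. [13] carried to streaming. Correlation tests for tracing appear in [14, 15]. Peng, Tang and Jia [16] spread a hidden direction over all components of a finite sum and use smooth gates. We build on these ideas. The ingredients that make our bound tight for every $m$ are a tracing inequality for additive shares (Lemma B.3) and a way to run the attack inside a moving window.

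**Algorithmic Tools.** We use the joint three-variable update of Dagréou et al. [17] and the recursive estimator of SARAH and SPIDER [18, 19]. Spending fresh randomness on each change of output is the sketch-switching principle of [20].

## 2 Preliminaries

### 2.1 Notations and Assumptions

We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathcal P$ for Euclidean projection. The following conditions hold for every $t$.

**Assumption 2.1.** The function $g_t(x,\cdot)$ is $\mu_g$-strongly convex for each $x\in\mathcal X$.

**Assumption 2.2.** The maps $f_t$, $\nabla f_t$ and $\nabla_yg_t$ are Lipschitz with constants $L_{f,0}$, $L_{f,1}$ and $L_{g,1}$. The maps $\nabla^2_{xy}g_t$ and $\nabla^2_{yy}g_t$ are $L_{g,2}$-Lipschitz.

**Assumption 2.3.** For each $x\in\mathcal X$, we have $|f_t(x,y_t^*(x))|\le Q$ and $\|y_t^*(x)\|\le D$.

These are the assumptions of [1], with the origin placed in their bounded set of inner solutions. Put $\kappa_g=L_{g,1}/\mu_g$. The symbols $C,c,O,\Omega,\Theta$ depend only on the positive constants above and on $\gamma$ below. They do not depend on $T,w,\eta,m$, the query budget or the dimensions.

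### 2.2 Window-Averaged Bilevel Local Regret

Fix $w\ge1$, $\eta\in(0,1]$ and $\gamma>0$. For any sequence $a_t$, write $\widehat a_t=W^{-1}\sum_{i<w}\eta^ia_{t-i}$. For $t\le0$, set $f_t=0$ and $g_t=\mu_g\|y\|^2/2$. Let

$$
y^*_{t,w}(x)=\operatorname*{argmin}_y\widehat g_t(x,y),\qquad F_{t,w}(x)=\widehat f_t(x,y^*_{t,w}(x)).
$$

With the gradient mapping $\mathcal G_{\mathcal X}(x,\xi,\gamma)=(x-\mathcal P_{\mathcal X}(x-\gamma\xi))/\gamma$, the regret of [1] is

$$
\mathrm{Reg}_w(T)=\sum_{t=1}^T\big\|\mathcal G_{\mathcal X}(x_t,\nabla F_{t,w}(x_t),\gamma)\big\|^2 .
$$

It reduces to the regret of [2] when $\eta=1$ and $f_t$ does not depend on $y$.

We extend (2) by $R_0=W$ and $R_i=0$ for $i\ge w$. For $0\le i\le w$, put $\ell_i=\sum_{j<w-i}\eta^j$. We will use

$$
R_i=\eta^i\ell_i,\qquad \ell_i\le\min\{W,w-i\},\qquad (1-\eta)W\le1,\qquad W\le m+R_m. \tag{3}
$$

### 2.3 Algorithms with a Replay Buffer

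**Definition 2.4.** An *$(m,q)$-algorithm* starts with $\mathcal B_0=\emptyset$ and acts as follows in round $t$.

1. It outputs $x_t\in\mathcal X$, and the adversary chooses $(f_t,g_t)$.
2. It selects a buffer $\mathcal B_t\subseteq\mathcal B_{t-1}\cup\{t\}$ with $|\mathcal B_t|\le m$.
3. It makes at most $q$ queries $(s,x,y)$ with $s\in\mathcal B_t$ and $x\in\mathcal X$. Each query returns the values and all existing derivatives of $f_s$ and $g_s$ at $(x,y)$.

Every choice may be any measurable function of a private random seed and all earlier answers.

There is no linear-span restriction. Replay-free methods have $m=1$, and WOBO has $m=w$.

An *adaptive* adversary chooses $(f_t,g_t)$ from $x_1,\dots,x_{t-1}$ and its own randomness, as an opponent in a repeated game does. It sees neither the buffer nor the queries. An *oblivious* adversary draws the entire sequence in advance.

## 3 Online Bilevel Optimization with a Deterministic Buffer

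### 3.1 Truncated-Window Online Bilevel Optimizer

Let $\mathcal Y$ and $\mathcal V$ be the balls of radii $\kappa_gD$ and $L_{f,0}/\mu_g$ about the origin of $\mathbb R^{d_2}$. For $z=(x,y,v)\in\mathcal Z:=\mathcal X\times\mathcal Y\times\mathcal V$, define

$$
d_s(z)=\big(\nabla_xf_s-\nabla^2_{xy}g_s\,v,\ \ \nabla_yg_s,\ \ \nabla^2_{yy}g_s\,v-\nabla_yf_s\big),
$$

with all derivatives taken at $(x,y)$. This requires only gradients and Hessian-vector products. Superscripts $x,y,v$ denote the three blocks. Both of our algorithms use the step

$$
\mathrm{Step}(z,\xi)=\big(\mathcal P_{\mathcal X}(x-\alpha\xi^x),\ \mathcal P_{\mathcal Y}(y-\beta\xi^y),\ \mathcal P_{\mathcal V}(v-\beta\xi^v)\big),
$$

where $\beta=1/L_{g,1}$ and $\alpha$ is the constant of Lemma A.2. The contribution of the $h$ newest rounds to $\widehat d_t$ is denoted by $\widehat d_{t,h}=W^{-1}\sum_{i<h}\eta^id_{t-i}$.

> **Algorithm 1: Truncated-Window Online Bilevel Optimizer**
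>
> Choose $\bar x\in\mathcal X$ and set $z=(\bar x,0,0)$. In round $t$, output $\bar x$ and keep the $m$ newest pairs. If $E$ divides $t$, perform the following update.
>
> 1. Set $z^0=z$, and $z^{k+1}=\mathrm{Step}(z^k,\widehat d_{t,m}(z^k))$ for $0\le k<N$.
> 2. Let $k^*$ minimize $\|z^{k+1}-z^k\|$. Set $\bar x=x^{k^*}$ and $z=z^N$.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold and let $T\ge w$. With $E=\lceil1+R_m\rceil$ and $N=\lceil W/E\rceil$, Algorithm 1 is an $(m,O(mW))$-algorithm, and on every sequence*

$$
\mathrm{Reg}_w(T)=O\big(T(1+R_m^2)/W^2\big).
$$

No other deterministic rule for selecting the buffer improves on this.

**Theorem 3.2.** *Let $1\le m\le w$, $q\ge1$ and $T\ge3w$. There is a domain $\mathcal X$ with $d_1=O(w^5+w\log q)$ such that every deterministic $(m,q)$-algorithm has*

$$
\mathrm{Reg}_w(T)=\Omega\big(T(1+R_m^2)/W^2\big)
$$

*on some fixed sequence satisfying Assumptions 2.1–2.3 with $d_2=1$.*

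## 4 Online Bilevel Optimization with a Randomized Buffer

### 4.1 Sampled-Replay Online Bilevel Optimizer

A randomized learner can sample the old part of the window. Its outputs may reveal the sample, so we reserve a separate sample for each future update.

The exponent $2/3$ has a simple explanation when $m\ll W$. An $\epsilon$-stationary decision remains $O(\epsilon)$-stationary for $\epsilon W$ rounds, so a window contains about $1/\epsilon$ updates. With variance reduction, one update consumes about $\epsilon^{-2}$ samples. Hence $m\approx\epsilon^{-3}$. For larger buffers, we keep the $h$ newest pairs exactly and sample only the older ones.

Let $A=\lceil30C_0L^2\rceil$, where $L$ and $C_0$ are the constants of Lemmas A.1 and A.2, and put $E=\lceil10A^2\Lambda_m\rceil$. If $R_m\le E$, the optimizer is Algorithm 1 with the parameters of Theorem 3.1. Otherwise set

$$
\begin{gathered}
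s=\lfloor\min\{m,\ell_m/2\}\rfloor,\qquad h=m-s,\qquad p=R_h/W,\\
b=A^2\lceil R_h/E\rceil,\qquad \tau=\lceil1/(Ap)\rceil,\qquad N=b\tau/A.
\end{gathered} \tag{4}
$$

For $\zeta\in(0,W]$, let $\iota(\zeta)$ be the age $i$ with $R_{i+1}<\zeta\le R_i$. A *batch* $\mathcal S$ for time $t$ consists of independent variables $\zeta_2,\dots,\zeta_b$, where $\zeta_a$ is uniform on $((a-1)R_h/b,\,aR_h/b]$. It selects the rounds $t-\iota(\zeta_a)$ and defines

$$
d_{\mathcal S}(z)=\frac pb\sum_{a=2}^b d_{t-\iota(\zeta_a)}(z).
$$

The oldest stratum, $a=1$, is omitted so that the buffer constraint holds for every realization.

> **Algorithm 2: Sampled-Replay Online Bilevel Optimizer**
>
> For each update time $t\in\{E,2E,\dots\}$, draw in advance $b$ initial batches and $b/A-1$ correction batches $\mathcal S_1,\mathcal S_2,\dots$, all independently. Initialize $\bar x$ and $z$ as in Algorithm 1.
>
> In round $t$, output $\bar x$. Keep the $h$ newest pairs and every received pair selected for an update time $t'\ge t$. If $E$ divides $t$, perform the following update with the batches for time $t$.
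>
> 1. Set $z^0=z$. Let $r^0$ be the average of $d_{\mathcal S}(z^0)$ over the initial batches.
> 2. For $k=0,\dots,N-1$, with $j=\lfloor k/\tau\rfloor$:
>    - if $k=j\tau>0$, set $r^j=r^{j-1}+d_{\mathcal S_j}(z^{j\tau})-d_{\mathcal S_j}(z^{(j-1)\tau})$;
>    - set $z^{k+1}=\mathrm{Step}(z^k,\widehat d_{t,h}(z^k)+r^j)$.
> 3. Draw $k^*$ uniformly from $\{0,\dots,N-1\}$. Set $\bar x=x^{k^*}$ and $z=z^N$.

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold and let $T\ge w$. The optimizer above is an $(m,O(mW))$-algorithm, and against every adaptive adversary*

$$
\mathbb E\,\mathrm{Reg}_w(T)=O\big(T(1+\Lambda_m^2)/W^2\big).
$$

### 4.2 Optimality of Sampled Replay

Algorithm 2 uses each sample for a single update, which may seem wasteful. Our main theorem shows that no form of reuse improves the rate.

**Theorem 4.2.** *Let $1\le m\le w$, $q\ge1$ and $T\ge3w$. There are a domain $\mathcal X$ with $d_1=O(w^5+w\log q)$ and an adaptive adversary satisfying Assumptions 2.1–2.3 with $d_2=1$, such that every $(m,q)$-algorithm has*

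$$
\mathbb E\,\mathrm{Reg}_w(T)=\Omega\big(T(1+\Lambda_m^2)/W^2\big).
$$

The adversary hides many target vectors in the stream, each split additively among a set $B$ of objectives. A few later rounds single out one target, and stationarity then requires an output aligned with it. Such an output reveals which objectives were used to compute it. The next target is split only among the remaining ones. Each correct output raises $1/|B|$ by a fixed amount, while the objectives that the learner has discarded stay in $B$. This limits the number of correct outputs.

Without the tracing step, the same construction gives a bound for oblivious adversaries.

**Theorem 4.3.** *In the setting of Theorem 4.2, there are a domain of the same order of dimension and an oblivious adversary such that every $(m,q)$-algorithm has*

$$
\mathbb E\,\mathrm{Reg}_w(T)=\Omega\Big(\frac T{W^2}\Big[1+\eta^mR_m\Big(1+\frac Wm\Big)\Big]\Big).
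$$

**Remark 4.4.** For $m=1$, Theorem 4.3 gives regret $\Omega(T)$ for every window. By Theorems 4.1 and 4.2, the rate $O(T/W^2)$ is attainable against adaptive adversaries exactly when $R_m=O(1)$. For $\eta=1$, this means $m\ge w-O(1)$. For long discounted windows, with $\eta\ge1/2$ and $\eta^w\le1-\eta$, it means $m\ge W\ln W-O(W)$.

The lower bounds also survive if the learner can read and compress entire functions.

**Proposition 4.5.** *Suppose that an algorithm reads each buffered pair in full, and carries at most $q$ bits between rounds in addition to its buffer and random seed. Then Theorems 3.2, 4.2 and 4.3 hold with $d_1=O(w^5+w\log(qT))$.*

## 5 Conclusion and Discussion

We determined the minimax window-averaged local regret for every buffer size, both for deterministic algorithms and for randomized algorithms against adaptive adversaries. Replay is necessary for any sublinear guarantee. When $m\le W/2$, the optimal regret depends on the buffer size and not on the window size.

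Two cases are not settled here. For randomized algorithms against oblivious adversaries, our bounds leave a gap, between $T/m$ and $T/m^{2/3}$ when $m\le W/2$. Also, the main hard instance uses a bounded domain of polynomial dimension, so the trade-offs on $\mathcal X=\mathbb R^{d_1}$ and in small dimension may differ.

## A Proofs of the Upper Bounds

### A.1 Preliminary Lemmas

Let $v^*_{t,w}(x)=[\nabla^2_{yy}\widehat g_t]^{-1}\nabla_y\widehat f_t$, evaluated at $(x,y^*_{t,w}(x))$, and put $z_t^*(x)=(x,y^*_{t,w}(x),v^*_{t,w}(x))$. Implicit differentiation gives

$$
\widehat d_t(z_t^*(x))=(\nabla F_{t,w}(x),0,0). \tag{5}
$$

**Lemma A.1.** *There is a constant $L$ such that every $d_s$ is bounded by $L$ and $L$-Lipschitz on $\mathcal Z$. Moreover, $z_t^*(x)\in\mathcal Z$, $|F_{t,w}|\le C$, and*

$$
\begin{aligned}
\|z_t^*(x)-z_{t'}^*(x')\|+\|\nabla F_{t,w}(x)-\nabla F_{t',w}(x')\|&\le C\big(\|x-x'\|+|t-t'|/W\big),\\
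|F_{t,w}(x)-F_{t',w}(x)|&\le C|t-t'|/W.
\end{aligned}
$$

*Proof.* On $\mathcal Z$ we have $\|y-y_s^*(x)\|\le(1+\kappa_g)D$. Hence $\nabla_yg_s$ and $f_s$ are bounded there. The claims about $d_s$ now follow from Assumption 2.2 and the bound on $v$.

Next, $\mu_g\|y^*_{t,w}(x)\|\le\|\nabla_y\widehat g_t(x,0)\|\le L_{g,1}D$, and $\|v^*_{t,w}(x)\|\le L_{f,0}/\mu_g$. Thus $z_t^*(x)\in\mathcal Z$, and $F_{t,w}$ is bounded.

The coefficients of $\widehat a_t-\widehat a_{t-1}$ have absolute values summing to $2/W$. Therefore

$$
\|\widehat a_t-\widehat a_{t'}\|\le\frac{2|t-t'|}{W}\sup_s\|a_s\|. \tag{6}
$$

For $z=(x,y,v)\in\mathcal Z$, strong convexity gives

$$
\mu_g\|y-y^*_{t,w}(x)\|\le\|\widehat d_t^{\,y}(z)\|,\qquad
\mu_g\|v-v^*_{t,w}(x)\|\le\|\widehat d_t^{\,v}(z)\|+L\|y-y^*_{t,w}(x)\|.
$$

Apply this to $z=(x,y^*_{t',w}(x'),v^*_{t',w}(x'))$. By (5) and (6), both $\|\widehat d_t^{\,y}(z)\|$ and $\|\widehat d_t^{\,v}(z)\|$ are at most $L\|x-x'\|+2L|t-t'|/W$. This proves the bound on $z^*$. The other two bounds follow from it, using (5) and applying (6) to $d_s$ and $f_s$. ∎

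**Lemma A.2.** *There are constants $\alpha,C_0>0$ and functions $\Psi_t$ on $\mathcal Z$, with $|\Psi_t|\le C$ and $|\Psi_t-\Psi_{t'}|\le C|t-t'|/W$, with the following property. For every $z\in\mathcal Z$ and every error $e$, the point $z^+=\mathrm{Step}(z,\widehat d_t(z)+e)$ satisfies*

$$
\|z^+-z\|^2\le\Psi_t(z)-\Psi_t(z^+)+C_0\|e\|^2, \tag{7}
$$

$$
\|\mathcal G_{\mathcal X}(x,\nabla F_{t,w}(x),\gamma)\|^2\le C\big(\|z^+-z\|^2+\|e\|^2\big). \tag{8}
$$

*Proof.* Put $\theta=1/\kappa_g$ and

$$
\delta_x=\|x^+-x\|,\qquad \delta_y=\|y-y^*_{t,w}(x)\|,\qquad \delta_v=\|v-v^*_{t,w}(x)\|.
$$

Since $\|I-\beta\nabla^2_{yy}\widehat g_t\|\le1-\theta$ and projections are non-expansive,

$$
\begin{aligned}
\|y^+-y^*_{t,w}(x)\|&\le(1-\theta)\delta_y+\beta\|e\|,\\
\|v^+-v^*_{t,w}(x)\|&\le(1-\theta)\delta_v+\beta L\delta_y+\beta\|e\|.
\end{aligned} \tag{9}
$$

Replacing $x$ by $x^+$ on the left adds at most $C\delta_x$, by Lemma A.1.

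The direction $\xi=\widehat d_t(z)+e$ satisfies $\langle\xi^x,x^+-x\rangle\le-\delta_x^2/\alpha$. By (5), it also satisfies

$$
\|\xi^x-\nabla F_{t,w}(x)\|\le L(\delta_y+\delta_v)+\|e\|. \tag{10}
$$

We use the smoothness of $F_{t,w}$ and the inequality $((1-\theta)a+r)^2\le(1-\theta)a^2+r^2/\theta$. For a constant $C_1$ independent of $\alpha$, these give

$$
\begin{aligned}
\|y^+-y^*_{t,w}(x^+)\|^2&\le(1-\theta)\delta_y^2+C_1(\delta_x^2+\|e\|^2),\\
\|v^+-v^*_{t,w}(x^+)\|^2&\le(1-\theta)\delta_v^2+C_1(\delta_x^2+\delta_y^2+\|e\|^2),\\
F_{t,w}(x^+)-F_{t,w}(x)&\le-\delta_x^2/\alpha+C_1(\delta_x^2+\delta_y^2+\delta_v^2+\|e\|^2).
\end{aligned}
$$

Choose

$$
\lambda_v=\frac{1+C_1}\theta,\quad \lambda_y=\frac{1+C_1+C_1\lambda_v}\theta,\quad C_2=C_1(1+\lambda_y+\lambda_v),\quad \alpha=\min\Big\{\gamma,\frac1{1+C_2}\Big\}.
$$

Then $\Psi_t^0(z)=F_{t,w}(x)+\lambda_y\delta_y^2+\lambda_v\delta_v^2$ satisfies

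$$
\delta_x^2+\delta_y^2+\delta_v^2\le\Psi_t^0(z)-\Psi_t^0(z^+)+C_2\|e\|^2.
$$

By (5), $\|z^+-z\|^2\le C_3(\delta_x^2+\delta_y^2+\delta_v^2+\|e\|^2)$ for a constant $C_3$. So (7) holds with $\Psi_t=C_3\Psi_t^0$ and $C_0=C_3(1+C_2)$. The bounds on $\Psi_t$ follow from Lemma A.1 and the boundedness of $\mathcal Y$ and $\mathcal V$.

For (8), the triangle inequality and (9) give $\delta_y+\delta_v\le C(\|z^+-z\|+\|e\|)$. The gradient mapping is 1-Lipschitz in its second argument, and its norm is non-increasing in its third [21, Lemma 2.2]. Since $\alpha\le\gamma$, (10) bounds the norm in (8) by $\delta_x/\alpha+L(\delta_y+\delta_v)+\|e\|$. ∎

For an update at time $t$, let $e^k$ be the direction used in step $k$ minus $\widehat d_t(z^k)$. Write

$$
\epsilon=E/W,\qquad S_t=\sum_{k<N}\mathbb E\|z^{k+1}-z^k\|^2 .
$$

**Lemma A.3.** *Suppose that $T\ge w$, $N\ge W/E$, and every update satisfies*

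$$
\sum_{k<N}\mathbb E\|e^k\|^2\le CN\epsilon^2+\frac{S_t}{2C_0}, \tag{11}
$$

$$
\mathbb E\big[\|z^{k^*+1}-z^{k^*}\|^2+\|e^{k^*}\|^2\big]\le C\big(S_t/N+\epsilon^2\big). \tag{12}
$$

*Then $\mathbb E\,\mathrm{Reg}_w(T)\le CT\epsilon^2$.*

*Proof.* Summing (7) over $k$ and using (11) gives

$$
S_t\le2\,\mathbb E[\Psi_t(z^0)-\Psi_t(z^N)]+CN\epsilon^2.
$$

There are at most $T/E$ updates. Each starts where the previous one ended, and the potential changes by at most $CE/W$ between them. Hence

$$
\sum_tS_t\le C(1+T/W)+C(T/E)N\epsilon^2.
$$

The decision computed at time $t$ is played for the next $E$ rounds. During those rounds the hypergradient changes uniformly by at most $C\epsilon$, by Lemma A.1. By (8) and (12), their expected regret is at most $CE(S_t/N+\epsilon^2)$. Each round up to the first update costs at most $C\epsilon^2$, because $F_{0,w}=0$. Since $E/N\le W\epsilon^2$ and $W\le T$, the total is at most $CT\epsilon^2$. ∎

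### A.2 Proof of Theorem 3.1

Every error satisfies $\|e^k\|\le LR_m/W\le L\epsilon$. This gives (11), and the choice of $k^*$ gives (12). Lemma A.3 yields the regret bound. An update makes at most $Nm=O(mW)$ queries. ∎

### A.3 Proof of Theorem 4.1

If $R_m\le E$, then $1+R_m=O(1+\Lambda_m)$ and Theorem 3.1 applies. Assume therefore that $R_m>E$. Since $E\ge10R_m^{2/3}$, we have $\ell_m\ge R_m>1000$.

**Step 1: Bounding the buffer.** The storage rule satisfies $\mathcal B_t\subseteq\mathcal B_{t-1}\cup\{t\}$, because the batches are drawn in advance. We must show that at most $s$ stored pairs have age at least $h$.

A batch selects at most $bR_i/R_h$ rounds of age at least $i$. Indeed, $\iota(\zeta_a)\ge i$ forces $1\le a-1<bR_i/R_h$. Each update has at most $2b$ batches.

Fix $t$, and number the update times $t'\ge t$ by $j=0,1,\dots$. A pair whose age is at least $h$ at time $t$ has age at least $h+jE$ at update $j$. Also, $R_{h+i}\le\eta^iR_h$, and $R_{h+i}=0$ for $i\ge w-h$. So the number of such stored pairs is at most

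$$
2b^2\sum_{j\ge0}\frac{R_{h+jE}}{R_h}\le2b^2\Big(1+\frac{\ell_h}E\Big)\le\frac{4b^2\ell_h}E. \tag{13}
$$

By (3) and (4), we have $\eta^s\ge1-s(1-\eta)\ge1/2$ and $\ell_h\le\ell_m+s\le3\ell_m/2$. Hence $R_h\le3R_m$ and $b\le6A^2R_m/E$. Moreover, $s\ge\min\{m,\ell_m\}/4$, so $\ell_m\le4s(1+W/m)$. The right side of (13) is therefore at most

$$
\frac{216A^4R_m^2\ell_m}{E^3}\le\frac{864A^4\Lambda_m^3}{E^3}\,s\le s.
$$

From (4) we also obtain

$$
p\tau\le2,\qquad p(\tau-1)\le1/A,\qquad p/b\le\epsilon,\qquad W/E\le N\le4AW/E. \tag{14}
$$

Since $2b^2\le s$, an update makes at most $Nh+3b^2=O(mW)$ queries.

**Step 2: Bounding the estimation error.** Fix an update time $t$. Its batches affect no output up to round $t$. They are therefore independent of $z^0$ and of the functions received so far, and we condition on these.

The set $\iota^{-1}(i)$ has length $\eta^i$. Consequently

$$
\bar d(z):=\mathbb E\,d_{\mathcal S}(z)=\frac1W\int_{R_h/b}^{R_h}d_{t-\iota(\zeta)}(z)\,\mathrm d\zeta .
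$$

The same integral over $(0,R_h]$ gives $\widehat d_t-\widehat d_{t,h}$. Thus $\bar d$ is $pL$-Lipschitz and lies within $pL/b\le L\epsilon$ of $\widehat d_t-\widehat d_{t,h}$. For $j=\lfloor k/\tau\rfloor$, it follows that

$$
\|e^k\|\le\|r^j-\bar d(z^{j\tau})\|+pL\|z^k-z^{j\tau}\|+L\epsilon. \tag{15}
$$

The sequence $r^j-\bar d(z^{j\tau})$ is a martingale with mean zero. Independence within the batches gives

$$
\mathbb E\|r^j-\bar d(z^{j\tau})\|^2\le\frac{p^2L^2}{b^2}+\frac{p^2L^2}b\sum_{i=1}^j\mathbb E\|z^{i\tau}-z^{(i-1)\tau}\|^2\le L^2\epsilon^2+\frac{p^2L^2\tau}bS_t.
$$

By (14), the sum of these bounds over the $N=b\tau/A$ steps is at most $NL^2\epsilon^2+4L^2S_t/A$. For the second term of (15), Cauchy–Schwarz gives

$$
\sum_kp^2L^2\,\mathbb E\|z^k-z^{j\tau}\|^2\le p^2L^2(\tau-1)^2S_t\le L^2S_t/A.
$$

Hence $\sum_k\mathbb E\|e^k\|^2\le6NL^2\epsilon^2+15L^2S_t/A$. This is (11), by the choice of $A$. Since $k^*$ is uniform, (11) implies (12). Lemma A.3 and $E=O(1+\Lambda_m)$ complete the proof. ∎

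## B Proofs of the Lower Bounds

Throughout, $g_t(x,y)=\mu_gy^2/2$ and $f_t(x,y)=c_0h_t(x)$. The functions $h_t$ and their first two derivatives will be bounded on $\mathcal X$ by an absolute constant. A small constant $c_0>0$ then ensures Assumptions 2.1–2.3, and $F_{t,w}=c_0\widehat h_t$. The instances are thus single-level. The parameters of this appendix are unrelated to those of the algorithms.

### B.1 Preliminary Lemmas

**Lemma B.1.** *On $\mathcal X=\mathbb R$, an oblivious adversary forces $\mathbb E\,\mathrm{Reg}_w(T)\ge cT/W^2$.*

*Proof.* Take $h_t(x)=\sin(x+\varphi_t)$ with independent uniform phases. Given $x_t$ and the earlier phases, $F_{t,w}'(x_t)$ has variance $c_0^2/(2W^2)$. ∎

**Lemma B.2.** *Let $\mathcal K$ be a closed convex set of diameter at most $3$. For all $x,x'\in\mathcal K$ and all $\xi$,*

$$
\langle\xi,x-x'\rangle\le(3+\gamma\|\xi\|)\,\|\mathcal G_{\mathcal K}(x,\xi,\gamma)\|.
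$$

*Proof.* Write $G$ for the gradient mapping and $x^+=x-\gamma G$. Optimality of the projection gives $\langle\xi,x^+-x'\rangle\le\langle G,x^+-x'\rangle\le3\|G\|$. Add $\langle\xi,x-x^+\rangle\le\gamma\|\xi\|\|G\|$. ∎

Let $B$ be a finite set and let $1\le\sigma\le|B|$. A *frame* is a family of vectors $(X_i)_{i\in B}$ with Gram matrix

$$
I+\frac{\sigma^2-|B|}{|B|^2}\mathbf 1\mathbf 1^\top.
$$

The eigenvalues of this matrix are $1$ and $\sigma^2/|B|$, so frames exist in every dimension at least $|B|$. Define the *target* $Y$ and the *dual vectors* $X_i^*$ by

$$
Y=\sum_{i\in B}X_i,\qquad X_i^*=X_i+\Big(\frac1{\sigma^2}-\frac1{|B|}\Big)Y.
$$

Direct calculation gives

$$
\|Y\|=\sigma,\qquad\langle X_i^*,X_j\rangle=\delta_{ij},\qquad\langle X_i^*,X_j^*\rangle=\delta_{ij}+\frac1{\sigma^2}-\frac1{|B|}. \tag{16}
$$

Both $\|X_i\|^2$ and $\|X_i^*\|^2$ are at most $2$.

**Lemma B.3 (Tracing inequality).** *Let $\|u\|\le1$ and $\langle u,Y\rangle\ge7\sigma/8$. If the set*

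$$
B(u)=\{i\in B:\ |\langle u,X_i^*\rangle|\le1/(4\sigma)\}
$$

*is non-empty, then*

$$
\frac1{|B(u)|}\ge\frac1{|B|}+\frac1{\sigma^2}.
$$

*Proof.* Let $Z$ be the average of $X_i^*$ over $i\in B(u)$. By (16),

$$
\langle Z,Y\rangle=1,\qquad\|Z\|^2=\frac1{|B(u)|}+\frac1{\sigma^2}-\frac1{|B|}.
$$

The hypotheses give $|\langle Z,\sigma u\rangle|\le1/4$ and $\|Y-\sigma u\|\le\sigma/2$. Therefore $3/4\le\langle Z,Y-\sigma u\rangle\le\sigma\|Z\|/2$. It follows that $\|Z\|^2\ge9/(4\sigma^2)$, which implies the claim. ∎

### B.2 Proof of Theorems 3.2, 4.2 and 4.3

We treat the three theorems together. Define

$$
\Xi=\begin{cases}
R_m&\text{in the deterministic case},\\
\Lambda_m&\text{in the adaptive case},\\
\big(\eta^mR_m(1+W/m)\big)^{1/2}&\text{in the oblivious case}.
\end{cases}
$$

The goal is expected regret $\Omega(T(1+\Xi^2)/W^2)$. In the deterministic case, the adversary may simulate the algorithm. Some realization then attains at least the expected regret, and that realized sequence is the fixed sequence required by Theorem 3.2.

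**Step 1: Choosing the parameters.** Put $E=\lfloor2^{-17}\Xi\rfloor$. If $E=0$, Lemma B.1 suffices, so assume $E\ge1$. It is now enough to prove the bound $\Omega(TE^2/W^2)$.

By (3), $1+W/m\le2+R_m$, so $\Xi\le2\max\{1,R_m\}$. Hence $R_m\ge2^{16}$ and $E\le2^{-16}R_m$. Set

$$
\ell=\lfloor\ell_m/4\rfloor,\qquad n=m+2\ell,\qquad\rho=\eta^{n-1},\qquad\sigma=E/\rho,
$$

$$
K=\Big\lfloor\frac{\ell}{2^{12}E}\Big\rfloor,\qquad\Gamma=\frac1\ell-\frac1{m+\ell}=\frac1{\ell(1+\ell/m)}.
$$

From (3) and Bernoulli's inequality,

$$
n\le w,\qquad\rho\ge\eta^m/2,\qquad\rho\ell\ge R_m/16,\qquad1+W/m\le8(1+\ell/m).
$$

Thus $2^{12}E\le\rho\ell$. This gives $1\le\sigma\le\ell$ and $K\ge\max\{1,2^{-13}\ell/E\}$.

The same inequalities give $E^3\le2^{-40}\rho^2\ell/\Gamma$ in the adaptive case, and $E^2\le2^{-26}\rho^2/\Gamma$ in the oblivious case. Consequently

$$
\sigma^2\Gamma\le K/2\quad\text{(adaptive)},\qquad\sigma^2\Gamma<1\quad\text{(oblivious)}. \tag{17}
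$$

We group rounds at three scales.

- A *stage* has $2^{12}E$ rounds.
- An *attack* has $K$ stages, and hence at most $\ell\le W/4$ rounds.
- A *campaign* has as many attacks as fit into $W/2$ rounds.

The length $P$ of a campaign satisfies $W/4\le P\le W/2$, so $\eta^P\ge1/2$.

**Step 2: Constructing the shares.** Let $M=12w^2q$. A *key* is a pair $k=(B,\nu)$, where $B\subseteq[n]$, $|B|\ge\ell$, and $\nu\in[M]$ is a label. Assign to the keys unit vectors $e_k\in\mathbb R^{d'}$ with pairwise inner products at most $1/2$. Random sign vectors and Hoeffding's inequality show that $d'=O(n+\log M)$ suffices.

Let $d''=n+128w^4$. A *block* is the product $\mathcal K$ of the unit balls of $\mathbb R^{d'}$ and $\mathbb R^{d''}$, with coordinates $(a,u)$. We take $\mathcal X=\mathcal K^{w+1}$, which has the stated dimension.

For each campaign and each key $k=(B,\nu)$, draw a frame $(X_{k,i})_{i\in B}$ in $\mathbb R^{d''}$ by applying an independent Haar orthogonal map to a fixed frame. Denote its target by $Y_k$.

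Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0.9]$, equals $1$ on $[0.95,\infty)$, and satisfies $|\chi'|\le25$. The *shares* of the campaign are

$$
H_i(a,u)=-\sum_{k=(B,\nu):\,i\in B}\chi(\langle a,e_k\rangle)\,\langle u,X_{k,i}\rangle,\qquad i\in[n].
$$

Distinct keys satisfy $\|e_k+e_{k'}\|\le\sqrt3<1.8$. So at each point of $\mathcal K$, at most one key has $\langle a,e_k\rangle\ge0.9$. It follows that $H_i$ and its first two derivatives are bounded by an absolute constant. It also follows that an oracle answer depends on at most one frame of the campaign.

**Step 3: Constructing the sequence.** Campaign $j=0,1,\dots$ occupies the rounds $(t_0,t_0+P]$, where $t_0=n+jP$, and uses block $j\bmod(w+1)$. We include all campaigns that end by time $T$. They cover at least $T-n-P\ge T/2$ rounds.

Each stage has a key, chosen in Step 5. Let $k(t)$ be the key in round $t$. In the $i$-th round of a stage, put $\omega_t=\min\{i,2^{12}E-i\}$, and put $\omega_{t_0}=0$. The campaign contributes the following functions on its block:

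$$
\begin{aligned}
\phi_{t_0-n+i}&=\eta^{i-1}H_i&&(1\le i\le n),\\
\phi_t&=\eta^w\phi_{t-w}-(\omega_t-\eta\omega_{t-1})\langle a,e_{k(t)}\rangle&&(t_0<t\le t_0+P).
\end{aligned}
$$

Otherwise $\phi_t=0$. The first line loads the shares into the window. The second line reinserts any share that is leaving the window and adds the key. Since $P\le w$, each $\phi_t$ involves at most one share.

Let $h_t$ be the sum of the contributions of all campaigns. In one round, the loading coefficients have exponents spaced $P$ apart, so they sum to at most $1+W/P\le5$. At most one campaign is running, and $|\omega_t-\eta\omega_{t-1}|\le1+(1-\eta)W\le2$. Hence $h_t$ has the required absolute bounds.

The sum $\Sigma_t=\sum_{i<w}\eta^i\phi_{t-i}$ obeys $\Sigma_t=\eta\Sigma_{t-1}+\phi_t-\eta^w\phi_{t-w}$, with $\Sigma_{t_0}=\rho\sum_iH_i$. Since $\omega$ vanishes at the end of each stage, induction gives, throughout the campaign,

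$$
\Sigma_t(a,u)=-\theta_t\sum_k\chi(\langle a,e_k\rangle)\langle u,Y_k\rangle-\omega_t\langle a,e_{k(t)}\rangle, \tag{18}
$$

where $\theta_t=\rho\eta^{t-t_0}\in[\rho/2,\rho]$.

Campaigns that share a block start at least $(w+1)P\ge w+P$ rounds apart. So no other campaign contributes to this block in these windows, and the block component of $\nabla F_{t,w}$ is $c_0\nabla\Sigma_t/W$.

**Step 4: Bounding the regret of a failed stage.** Let $(a_t,u_t)$ be the component of $x_t$ in the block of the running campaign. A stage with key $k$ *succeeds* if $\langle u_t,Y_k\rangle\ge7\sigma/8$ in one of its rounds. Otherwise it *fails*.

Consider a round of a failed stage with $\omega_t\ge2^{10}E$. At least half of its rounds have this property. There are two cases.

- Suppose $\langle a_t,e_k\rangle<0.95$. The $a$-gradient of the first term of (18) has norm at most $25\rho\sigma=25E$. Therefore
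$$
\langle\nabla_a\Sigma_t,a_t-e_k\rangle\ge\omega_t/20-50E\ge E.
$$
- Suppose $\langle a_t,e_k\rangle\ge0.95$. Then $\nabla_u\Sigma_t=-\theta_tY_k$, so
$$
\langle\nabla_u\Sigma_t,u_t-Y_k/\sigma\rangle\ge\theta_t\sigma/8\ge E/16.
$$

Projection onto $\mathcal X$ acts blockwise, and $\|\nabla F_{t,w}\|\le L_{f,0}$. In both cases, Lemma B.2 gives

$$
\|\mathcal G_{\mathcal X}(x_t,\nabla F_{t,w}(x_t),\gamma)\|\ge\frac{c_0E}{16(3+\gamma L_{f,0})W}. \tag{19}
$$

**Step 5: Choosing the keys.** Fix an attack that begins after round $t_1$. At most $\ell$ shares are reinserted during it, and their indices are known in advance. Fix in advance a set $B_1\subseteq[n]$ of size $m+\ell$ that avoids these indices.

Let $U$ consist of those $i\in B_1$ whose share occurs in no round of $\mathcal B_{t_1}$. Each round involves at most one share of this campaign, so $|U|\ge\ell$. No function that the algorithm can query during the attack involves a share $H_i$ with $i\in U$.

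Every stage uses a key $(B,\nu)$ with a fresh uniform label $\nu$. The set $B$ is chosen as follows.

- *Deterministic case.* The adversary computes $U$ by simulation and always takes $B=U$.
- *Oblivious case.* It always takes $B=B_1$.
- *Adaptive case.* It starts with $B=B_1$. After a successful stage, let $u$ be the first successful output, and compute $B(u)$ in the frame of that stage. It replaces $B$ by $B(u)$ if $|B(u)|\ge\ell$. In all other cases $B$ is unchanged.

The adaptive rule uses only past outputs and the adversary's own randomness.

**Step 6: Discarded shares are not traced.** Call a stage with key $k=(B,\nu)$ *sound* if

$$
|\langle u_t,X^*_{k,i}\rangle|\le\frac1{4\sigma}\quad\text{for all rounds }t\text{ of the stage and all }i\in U\cap B. \tag{20}
$$

We show that each stage is unsound with probability at most $1/(2K)$.

A key $k$ of this campaign becomes *exposed* when a stage uses it, or when a function involving a share of the campaign is queried at a point with $\langle a,e_k\rangle\ge0.9$. Before any stage, at most $(n+P)q+P\le3wq$ keys are exposed. The new label is independent of the past. So the new key is already exposed with probability at most $3wq/M\le1/(4K)$.

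Now fix a key $k=(B,\nu)$, and condition on all randomness except its frame. The run does not depend on this frame until $k$ is exposed. The conditioning therefore determines whether the stage selects $k$ while it is unexposed. On that event it also determines $U$, and the outputs of the stage depend on the frame only through $(X_{k,j})_{j\in B\setminus U}$.

Condition on these vectors as well, and let $i\in U\cap B$. By (16), $X^*_{k,i}$ is orthogonal to them. By orthogonal invariance, it is uniform on a sphere of radius at most $\sqrt2$ in their orthogonal complement, which has dimension at least $128w^4$. Chebyshev's inequality gives

$$
\Pr\Big(|\langle u_t,X^*_{k,i}\rangle|>\frac1{4\sigma}\Big)\le\frac{32\sigma^2}{128w^4}\le\frac1{4w^2}. \tag{21}
$$

There are at most $w/K$ rounds in the stage and at most $w$ indices. A union bound contributes a further $1/(4K)$, which proves the claim.

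**Step 7: Counting the successful stages.** With probability at least $1/2$, all stages of the attack are sound. We work on this event.

By induction, $U\subseteq B$ in every stage, and $U\subseteq B(u)$ for every successful output $u$. In particular $|B(u)|\ge\ell$, and Lemma B.3 applies.

- *Deterministic case.* A success would give $B(u)=B=U$, contradicting Lemma B.3.
- *Oblivious case.* A success would give $\sigma^{-2}\le1/\ell-1/(m+\ell)=\Gamma$, contradicting (17).
- *Adaptive case.* The quantity $1/|B|$ starts at $1/(m+\ell)$, never exceeds $1/\ell$, and grows by at least $\sigma^{-2}$ with each success. By (17), at most $\sigma^2\Gamma\le K/2$ stages succeed.

In each case, at least half of the stages fail. Thus (19) holds, in expectation, in at least one eighth of the rounds of each attack. The attacks cover at least $T/2$ rounds, so $\mathbb E\,\mathrm{Reg}_w(T)\ge cTE^2/W^2$. ∎

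### B.3 Proof of Proposition 4.5

Only Step 6 uses the bound on the number of queries. We prove its claim again, now with $M=C'(qT)^5$ for a large absolute integer $C'$.

Fix a stage, the algorithm's seed, and the frames of all other campaigns. A *record* lists the bits carried into the attack, the set $\mathcal B_{t_1}$, the keys of all earlier stages, and the set $B$ of the present stage. There are at most $2^{q+T}(2^nM)^T$ records, and each determines $U$.

Fix a record without conditioning on its occurrence, and simulate the algorithm from it. For each label $\nu$, the simulated outputs of the stage are functions of the vectors $X_{k,i}$ with $i\notin U$. Given these vectors, the events that the labels $\nu\in[M]$ violate (20) are independent, because they concern different frames. By the argument for (21), each has probability at most $1/(4K)$.

By Hoeffding's inequality, more than $3M/(8K)$ labels violate (20) with probability at most $\exp(-M/(32K^2))$. Since $K,n\le T$, the choice of $M$ makes the union bound over all records at most $1/(8K)$.

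The actual label is independent of the frames and of the actual record. Hence the stage is unsound with probability at most $3/(8K)+1/(8K)=1/(2K)$, and Step 7 applies unchanged. ∎
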